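\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\HX}{\mathcal{H}_X}
\newcommand{\HY}{\mathcal{H}_Y}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Id}{\mathrm{Id}}

\title{Optimal Learning Rates for Regularized Conditional Mean Embedding\\
without Bernstein Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the learning rates of Li, Meunier, Mollenhauer and Gretton for the kernel ridge estimate of the conditional mean embedding (CME), including the misspecified setting. The existing argument rests on two Bernstein inequalities, one for random operators and one for random vectors in a Hilbert space. We use neither. We expand the estimation error in a geometric series whose terms are symmetric statistics of low degree. A single observation has little influence on such a statistic, and the Cauchy--Schwarz inequality then shows that each term is at most half as large as the one before. The proof covers all parameters of the original theorem, improves its confidence factor from $\tau^2$ to $\tau$, and gives the rate in expectation as well. We also include a short proof of the accompanying lower bound.
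\end{abstract}

\section{Introduction}

Many problems in statistical learning call for the conditional expectations of a whole class of functions at once. When the class is a reproducing kernel Hilbert space (RKHS) $\HY$ with feature map $\phi_Y$, they are all encoded in the conditional mean embedding (CME) \cite{song,park}:
\[
F_*(x):=\E[\phi_Y(Y)\mid X=x],\qquad \E[f(Y)\mid X=x]=\langle f,F_*(x)\rangle_{\HY}.
\]
The usual estimate of $F_*$ is ridge regression with outputs in $\HY$ \cite{grunewalder}. Li, Meunier, Mollenhauer and Gretton \cite[Theorem 2]{lmmg} established its learning rate in a scale of interpolation norms, allowing $\HY$ to be infinite dimensional and $F_*$ to lie outside the hypothesis space. They also showed that the rate is optimal when $F_*$ is smooth enough \cite[Theorem 3]{lmmg}.

Their proof adapts the scalar analysis of Fischer and Steinwart \cite{fs}, and later extensions \cite{lmmg24,meunier} build on the same technique. To our knowledge it is still the simplest route to the full theorem. It has two probabilistic steps, and each is delegated to a substantial result.
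\begin{enumerate}\itemsep0pt
\item The normalized empirical covariance is shown to be close to its mean in operator norm. This uses the Bernstein inequality for operators with intrinsic dimension \cite{minsker,tropp}, whose standard proof goes through Lieb's concavity theorem.
\item On that event, the error is controlled by an average of independent vectors. This average is bounded with the Bernstein inequality in Hilbert space \cite{ps}, after a moment condition of every order has been checked.
\end{enumerate}

More elementary analyses of ridge regression exist, but they do not reach this theorem. Mourtada and Rosasco \cite{mr} replace operator concentration by exchangeability and operator convexity. Their bound is in expectation, concerns the well-specified case, and loses powers of $1+\kappa_X^2/(n\lambda)$, where $\kappa_X^2$ bounds the kernel and $\lambda$ is the regularization parameter. In the misspecified case the prescribed $\lambda$ can be polynomially smaller than $1/n$. Lanthaler and Nelsen \cite{ln} avoid random matrix concentration for vector-valued random features, with optimal rates in the well-specified setting.

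In this paper we \textbf{remove both Bernstein inequalities}. After normalization, the estimation error $\hat U$ solves $\hat U=U_0+\hat U\Delta$, where $U_0$ and $\Delta$ are centered empirical averages. Earlier proofs \cite{cdv,fs,lmmg} solve this equation on an event where $\|\Delta\|<1$. We never show that $\|\Delta\|$ is small. It is enough that $\Delta$ contracts, on average, the particular elements $U_0,U_0\Delta,U_0\Delta^2,\dots$ for about $\log(1/\lambda)$ steps, because a trivial bound then handles the remainder. This follows from \textbf{one leave-one-out lemma} (Lemma~\ref{lma:key}), which also bounds $U_0$. The result is a single moment bound that serves both regimes of the theorem. Apart from the spectral theorem, the proof uses only orthogonal projections and the inequalities of Cauchy--Schwarz, H\"older and Markov. We also give a \textbf{direct proof of the lower bound}, with no packing lemma and no Fano inequality.

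Several ingredients are borrowed. The bias bound and the equation for $\hat U$ are standard \cite{sz,cdv,fs,lmmg}. Lemma~\ref{lma:influence} is a classical consequence of the Hoeffding decomposition \cite{hoeffding48,es}. The idea of studying a random matrix through its action on low-degree functions appears in the work of Heidary \cite{heidary} on sparse embeddings, and in that of Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{bknpw} on Gaussian series. The latter authors also announce Bernstein-type inequalities by their method. Lemma~\ref{lma:key} is a version of that idea for symmetric functions of an i.i.d.\ sample. Our contribution is this form of it and its use on the expansion of the estimator.

\section{Background}

We keep the setting of \cite{lmmg}. The pair $(X,Y)$ has law $P$ on $E_X\times E_Y$, and $X$ has law $\pi$. The kernels $k_X,k_Y$ have RKHSs $\HX,\HY$ and feature maps $\phi_X,\phi_Y$. We assume throughout that
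\begin{enumerate}\itemsep0pt
\item $\HX$ and $\HY$ are separable;
\item $\phi_X$ and $\phi_Y$ are measurable;
\item $\|\phi_X(X)\|\le\kappa_X$ and $\|\phi_Y(Y)\|\le\kappa_Y$ almost surely.
\end{enumerate}
We write $a\otimes b$ for the operator $f\mapsto\langle b,f\rangle a$, and $S_2$ for the space of Hilbert--Schmidt operators from $\HX$ to $\HY$. Elements of $S_2$ carry the Hilbert--Schmidt norm, and all other operators carry the operator norm.

\medskip\noindent\textbf{Covariance Operators:}
Let $C_{XX}:=\E[\phi_X(X)\otimes\phi_X(X)]$ and $C_{YX}:=\E[\phi_Y(Y)\otimes\phi_X(X)]$. To exclude a trivial case, assume $C_{XX}\neq0$. Let $\mu_1\ge\mu_2\ge\dots$ be its positive eigenvalues, with orthonormal eigenvectors $f_i\in\HX$, and put $e_i:=\mu_i^{-1/2}f_i$. The $\pi$-equivalence classes $[e_i]$ are orthonormal in $L_2(\pi)$. The null space of $C_{XX}$ is separable and its elements vanish $\pi$-almost everywhere, so
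\begin{equation}\label{eq:feature}
\phi_X(x)=\sum_i\mu_i^{1/2}e_i(x)f_i\qquad\text{for $\pi$-almost all }x.
\end{equation}

\noindent\textbf{Conditional Mean Embedding:}
Let $z_i=(x_i,y_i)$, $i=1,\dots,n$, be independent draws from $P$. We write $\hat\E$ for the average over this sample, and $\hat C_{XX},\hat C_{YX}$ for the corresponding empirical covariances. For $\lambda>0$, the minimizer of $\hat\E\|\phi_Y(Y)-C\phi_X(X)\|^2+\lambda\|C\|^2$ over $C\in S_2$, and the resulting estimate of $F_*$, are
\[
\hat C_\lambda:=\hat C_{YX}(\hat C_{XX}+\lambda)^{-1},\qquad \hat F_\lambda(x):=\hat C_\lambda\phi_X(x).
\]

\section{Approximation of CME in the Interpolation Space}

\begin{defn}
For $s\ge0$, the space $[\G]^s$ consists of the functions $F=\sum_ia_i[e_i]\in L_2(\pi;\HY)$, with $a_i\in\HY$, for which
\[
\|F\|_s^2:=\sum_i\mu_i^{-s}\|a_i\|^2<\infty.
\]
With real coefficients, the same formula defines $[\mathcal H]_X^s$.
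\end{defn}

This is the tensor product space of \cite{lmmg}, written in coordinates. The norm $\|\cdot\|_0$ is the $L_2$ norm, and the problem is well-specified when $F_*\in[\G]^1$.

The population version of the estimator is $F_\lambda(x):=C_\lambda\phi_X(x)$, where $C_\lambda:=C_{YX}(C_{XX}+\lambda)^{-1}$. If $F_*=\sum_ia_i[e_i]$, then $C_{YX}e_i=\E[F_*(X)e_i(X)]=a_i$, and \eqref{eq:feature} gives, for $\pi$-almost all $x$,
\begin{equation}\label{eq:Flambda}
F_\lambda(x)=\sum_iw_ie_i(x)a_i,\qquad w_i:=\frac{\mu_i}{\mu_i+\lambda}.
\end{equation}
Since $\min\{1,u\}\le u^t$ for $u>0$ and $0\le t\le1$, the weights satisfy
\begin{equation}\label{eq:weights}
w_i\le(\mu_i/\lambda)^t,\qquad 1-w_i\le(\lambda/\mu_i)^t\qquad(0\le t\le1).
\end{equation}

\section{Learning Rate for CME}

The remaining assumptions, and their labels, are those of \cite{fs,lmmg}. Let $0<p\le\alpha\le1$ and $0<\beta\le2$, and let $c_2,A>0$ be constants.
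\begin{align}
&\mu_i\le c_2i^{-1/p}\quad\text{for all }i.\tag{EVD}\label{evd}\\
&\|f\|_{L_\infty(\pi)}\le A\|f\|_\alpha\quad\text{for all }f\in[\mathcal H]_X^\alpha.\tag{EMB}\label{emb}\\
&F_*\in[\G]^\beta.\tag{SRC}\label{src}
\end{align}

\begin{theo}\label{theo:upper}
Assume 1--3, \eqref{evd}, \eqref{emb} and \eqref{src}, and let $0\le\gamma\le1$ with $\gamma<\beta$. In each case below there is a constant $K$, independent of $n$ and $\tau$, such that for every $\tau\ge1$ and all sufficiently large $n$ the stated bound holds with probability at least $1-e^{-\tau}$.
\begin{enumerate}
\item If $\beta+p\le\alpha$ and $\lambda_n=\Theta\big((n/\log^rn)^{-1/\alpha}\big)$ with $r>1$, then
\[
\big\|[\hat F_{\lambda_n}]-F_*\big\|_\gamma^2\le\tau K\Big(\frac n{\log^rn}\Big)^{-\frac{\beta-\gamma}{\alpha}}.
\]
\item If $\beta+p>\alpha$ and $\lambda_n=\Theta\big(n^{-1/(\beta+p)}\big)$, then
\[
\big\|[\hat F_{\lambda_n}]-F_*\big\|_\gamma^2\le\tau Kn^{-\frac{\beta-\gamma}{\beta+p}}.
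\]
\end{enumerate}
For large $n$, both bounds also hold in expectation, without the factor $\tau$.
\end{theo}

Theorem~\ref{theo:upper} contains \cite[Theorem 2]{lmmg}, which has $\tau^2$ in place of $\tau$ and probability $1-4e^{-\tau}$. The proof is in Appendix~\ref{sec:upper}.

\begin{rem}
As in \cite{lmmg}, how large $n$ must be depends on $\tau$. Our proof needs $\lambda_n\le1$ and
\begin{equation}\label{eq:threshold}
n\ge75\,\tau A^2\lambda_n^{-\alpha}\big(2+\log_2(1+\mu_1/\lambda_n)\big).
\end{equation}
This has the same order, $\tau\lambda_n^{-\alpha}\log(1/\lambda_n)$, as the condition verified there.
\end{rem}

\section{Lower Bound}

For the lower bound, the eigenvalue decay must be two-sided: for some $c_1,c_2>0$,
\begin{equation}
c_1i^{-1/p}\le\mu_i\le c_2i^{-1/p}\quad\text{for all }i\ge1.\tag{EVD+}\label{evdplus}
\end{equation}
We also fix two points $y_\pm\in E_Y$ with $\|\phi_Y(y_\pm)\|\le\kappa_Y$ and $\phi_Y(y_+)\ne\phi_Y(y_-)$, and write $\phi_Y(y_\pm)=b\pm d$. The proof in \cite{lmmg} uses such a pair too. Some condition of this kind is necessary, since $F_*$ is known in advance when $\phi_Y$ is constant.

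\begin{theo}\label{theo:lower}
Assume 1--3, \eqref{evdplus} and \eqref{emb}. Let $0<\beta\le2$, let $0\le\gamma\le1$ with $\gamma<\beta$, and put $s:=\max\{\alpha,\beta\}$. There are $K,c>0$ with the following property. For all sufficiently large $n$ and every learning method $D\mapsto\hat F_D$, there is a distribution $P$ with marginal $\pi$ and with CME $F_*=b+fd$, $\|f\|_\beta\le1$, such that
\[
\big\|[\hat F_D]-F_*\big\|_\gamma^2\ge Kn^{-\frac{s-\gamma}{s+p}}
\]
with probability at least $1-\exp(-cn^{p/(s+p)})$ over the sample $D\sim P^n$.
\end{theo}

The exponents in Theorems~\ref{theo:upper} and~\ref{theo:lower} agree when $\beta\ge\alpha$. The proof is in Appendix~\ref{sec:lower}.

\begin{rem}
The hard distributions of \cite{lmmg} contain the same known constant $b$. That paper accommodates it by adjoining constants to the interpolation spaces, and with this convention $F_*$ satisfies \eqref{src}. No convention is needed if $1\in[\mathcal H]_X^\beta$. The form stated in \cite[Theorem 3]{lmmg} follows: for each $\tau>0$ and large $n$, the bound with $\tau^2K$ in place of $K$ holds with probability at least $1-\tau$. This is vacuous for $\tau\ge1$ and weaker than Theorem~\ref{theo:lower} for $\tau<1$.
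\end{rem}

\section{Conclusion}

The CME learning rates can be proved without any operator norm estimate for the empirical covariance. One only has to control its action on logarithmically many symmetric statistics of low degree, and leaving out one observation is enough for that. The gap between the upper and lower bounds for $\beta<\alpha$ is not addressed here.

\appendix

\section{Proof of Theorem~\ref{theo:upper}}\label{sec:upper}

\paragraph{Sketch of Proof.}
Fix $0<\lambda\le1$, put $T:=C_{XX}+\lambda$, and define
\[
h(x):=T^{-1/2}\phi_X(x),\qquad
\xi(x,y):=\big(\phi_Y(y)-F_\lambda(x)\big)\otimes h(x),\qquad
\hat U:=(\hat C_\lambda-C_\lambda)T^{1/2}.
\]
Then $\hat F_\lambda-F_\lambda=\hat Uh$, so the error splits into a bias $[F_\lambda]-F_*$ and a variance term $[\hat Uh]$. The bias is read off from \eqref{eq:weights}. For the variance, we expand $\hat U$ in a geometric series and bound its terms with Lemma~\ref{lma:key}. Throughout,
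\[
B:=\|F_*\|_\beta,\qquad R:=A^2\lambda^{-\alpha},\qquad \theta:=\max\{p,\alpha-\beta\}\in(0,1].
\]

\subsection{Bounding the Bias}

\begin{lma}\label{lma:bias}
For $0\le\gamma\le\min\{1,\beta\}$ and $U\in S_2$,
\[
\|[F_\lambda]-F_*\|_\gamma^2\le B^2\lambda^{\beta-\gamma},\qquad \|[Uh]\|_\gamma^2\le\lambda^{-\gamma}\|U\|^2.
\]
\end{lma}

\begin{proof}
By \eqref{eq:feature}, $h(x)=\sum_iw_i^{1/2}e_i(x)f_i$. Together with \eqref{eq:Flambda}, this shows that the left-hand sides equal $\sum_i(1-w_i)^2\mu_i^{-\gamma}\|a_i\|^2$ and $\sum_iw_i\mu_i^{-\gamma}\|Uf_i\|^2$. Apply \eqref{eq:weights} with $t=(\beta-\gamma)/2$ and $t=\gamma$, respectively.
\end{proof}

\subsection{Bounding the Variance}

We first record the size of a single observation.

\begin{lma}\label{lma:size}
There is a constant $c$, independent of $\lambda\in(0,1]$, such that with $v:=c\lambda^{-\theta}$,
\[
\|h\|^2\le R\quad\text{and}\quad\|\xi\|^2\le Rv\quad\text{almost surely},\qquad \E\|\xi\|^2\le v.
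\]
\end{lma}

\begin{proof}
By \eqref{emb}, outside one null set we have $|\sum_iu_i\mu_i^{\alpha/2}e_i(x)|\le A\|u\|_{\ell_2}$ for all finitely supported rational sequences $u$. Hence $\sum_i\mu_i^\alpha e_i(x)^2\le A^2$, and \eqref{eq:weights} gives $\|h(x)\|^2=\sum_iw_ie_i(x)^2\le R$. By Cauchy--Schwarz in \eqref{eq:Flambda}, using $w_i^2\le(\mu_i/\lambda)^\theta$ and $\theta+\beta\ge\alpha$,
\[
\|F_\lambda(x)\|^2\le A^2\sum_iw_i^2\mu_i^{-\alpha}\|a_i\|^2\le A^2B^2\mu_1^{\theta+\beta-\alpha}\lambda^{-\theta}.
\]
The second claim follows, since $\|\xi\|^2\le R(\kappa_Y+\|F_\lambda(X)\|)^2$. For the third, conditioning on $X$ and applying Lemma~\ref{lma:bias} with $\gamma=0$ gives
\[
\E\|\xi\|^2\le\E\Big[\|h(X)\|^2\big(\kappa_Y^2+\|F_*(X)-F_\lambda(X)\|^2\big)\Big]\le\kappa_Y^2\sum_iw_i+A^2B^2\lambda^{\beta-\alpha}.
\]
It remains to see that $\sum_iw_i=O(\lambda^{-p})$. If $p<1$, then by \eqref{evd} the sum is at most $\int_0^\infty\min\{1,c_2t^{-1/p}/\lambda\}\,dt=(c_2/\lambda)^p/(1-p)$. If $p=1$, it is at most $\sum_i\mu_i/\lambda\le\kappa_X^2/\lambda$.
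\end{proof}

We discard a null set of observations, so that the first two bounds hold everywhere.

By a \emph{statistic} we mean a bounded measurable function $U$ of $z_1,\dots,z_n$ with values in a separable Hilbert space, and we write $\|U\|_{L_t}:=(\E\|U\|^t)^{1/t}$. A statistic is \emph{symmetric} if it is invariant under permutations of the sample. It has \emph{degree at most $k$} if it is a finite sum of statistics that each involve at most $k$ observations. The degree of a product or inner product is at most the sum of the degrees. Let $\E_i$ denote integration over $z_i$ alone.

\begin{lma}\label{lma:influence}
If $U$ is symmetric and of degree at most $k$, then $\|U-\E_1U\|_{L_2}\le\sqrt{k/n}\,\|U\|_{L_2}$.
\end{lma}

\begin{proof}
The $\E_i$ are commuting orthogonal projections in $L_2$. Hence $U$ is the orthogonal sum of the components $U^J:=\prod_{i\in J}(\Id-\E_i)\prod_{i\notin J}\E_i\,U$ over $J\subseteq\{1,\dots,n\}$. Since $\Id-\E_i$ annihilates every statistic that does not involve $z_i$, we have $U^J=0$ for $|J|>k$. By symmetry,
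\[
n\|U-\E_1U\|_{L_2}^2=\sum_i\|U-\E_iU\|_{L_2}^2=\sum_J|J|\,\|U^J\|_{L_2}^2\le k\|U\|_{L_2}^2.\qedhere
\]
\end{proof}

A centered average of $n$ independent operators shrinks a fixed vector by a factor of order $n^{-1/2}$. The next lemma shows that little is lost when the vector depends on the same sample, provided its degree is low.

\begin{lma}\label{lma:key}
Let $Z(z):H\to H'$ be a measurable family of linear operators between separable Hilbert spaces, with $\|Z(z)\|\le L$. Suppose that for $z\sim P$ and all $u\in H$, $u'\in H'$,
\[
\E\,Z(z)u=0,\qquad\E\|Z(z)u\|^2\le\sigma^2\|u\|^2,\qquad\E\|Z(z)^*u'\|^2\le\sigma^2\|u'\|^2.
\]
Let $S:=\frac1n\sum_{i=1}^nZ(z_i)$, and let $U$ be a symmetric $H$-valued statistic of degree at most $k-1$. Then for every odd integer $m\ge1$,
\[
\|SU\|_{L_{2m}}\le(2\sigma\varepsilon+L\varepsilon^2)\,\|U\|_{L_{2m}},\qquad\varepsilon:=\sqrt{mk/n}.
\]
\end{lma}

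\begin{proof}
The statistic $W:=SU$ is symmetric and of degree at most $k$.

Let $m=1$. Write $Z_1:=Z(z_1)$, and split $U=\bar U+U'$ and $W=\bar W+W'$, where $\bar U:=\E_1U$ and $\bar W:=\E_1W$. Since $\bar U$ and $\bar W$ do not involve $z_1$, integrating over $z_1$ first gives
\[
\E\langle\bar W,Z_1\bar U\rangle=0,\qquad\|Z_1\bar U\|_{L_2}\le\sigma\|U\|_{L_2},\qquad\|Z_1^*\bar W\|_{L_2}\le\sigma\|W\|_{L_2}.
\]
By Lemma~\ref{lma:influence}, $\|U'\|_{L_2}\le\varepsilon\|U\|_{L_2}$ and $\|W'\|_{L_2}\le\varepsilon\|W\|_{L_2}$. Symmetry and Cauchy--Schwarz now yield
\begin{align*}
\|W\|_{L_2}^2=\E\langle W,Z_1U\rangle
&=\E\langle W',Z_1\bar U\rangle+\E\langle Z_1^*\bar W,U'\rangle+\E\langle W',Z_1U'\rangle\\
&\le(2\sigma\varepsilon+L\varepsilon^2)\,\|W\|_{L_2}\|U\|_{L_2},
\end{align*}
which is the claim for $m=1$.

For general odd $m$, the statistic $\|W\|^{m-1}U=\langle W,W\rangle^{(m-1)/2}U$ is symmetric and of degree at most $mk-1$, and $S$ maps it to $\|W\|^{m-1}W$. The case just proved, with $mk$ in place of $k$, and H\"older's inequality give
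\[
\|W\|_{L_{2m}}^m=\big\|\,\|W\|^{m-1}W\big\|_{L_2}
\le(2\sigma\varepsilon+L\varepsilon^2)\,\big\|\,\|W\|^{m-1}U\big\|_{L_2}
\le(2\sigma\varepsilon+L\varepsilon^2)\,\|W\|_{L_{2m}}^{m-1}\|U\|_{L_{2m}}.\qedhere
\]
\end{proof}

\begin{theo}\label{theo:variance}
Let $m\ge1$ be odd and let $q:=\lceil\log_2(1+\mu_1/\lambda)\rceil$. If $n\ge25m(q+1)R$, then
\[
\|\hat U\|_{L_{2m}}\le9\sqrt{mv/n}.
\]
\end{theo}

\begin{proof}
Since $\lambda C_\lambda=C_{YX}-C_\lambda C_{XX}$, we have
\[
(\hat C_\lambda-C_\lambda)(\hat C_{XX}+\lambda)=(\hat C_{YX}-C_\lambda\hat C_{XX})-(C_{YX}-C_\lambda C_{XX}).
\]
Multiplying on the right by $T^{-1/2}$ turns this into
\[
\hat U(\Id-\Delta)=U_0,\qquad U_0:=\hat\E\xi-\E\xi,\qquad\Delta:=\E[h\otimes h]-\hat\E[h\otimes h].
\]
Here $\Id-\Delta=T^{-1/2}(\hat C_{XX}+\lambda)T^{-1/2}\succeq\lambda T^{-1}\succeq2^{-q}\,\Id$ for every sample. With $U_j:=U_0\Delta^j$, we therefore have
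\begin{equation}\label{eq:series}
\hat U=\sum_{j=0}^{q-1}U_j+U_q(\Id-\Delta)^{-1},\qquad\text{so}\qquad\|\hat U\|\le\sum_{j=0}^{q-1}\|U_j\|+2^q\|U_q\|.
\end{equation}
Each $U_j$ is a symmetric statistic of degree at most $j+1$.

To bound $U_0$, apply Lemma~\ref{lma:key} to the constant statistic $1\in\mathbb R$ and the operators $t\mapsto t(\xi(z)-\E\xi)$ from $\mathbb R$ to $S_2$. By Lemma~\ref{lma:size} we may take $\sigma^2=v$ and $L=2\sqrt{Rv}$. With $k=1$, this gives
\[
\|U_0\|_{L_{2m}}\le2\sqrt{mv/n}\,\big(1+\sqrt{mR/n}\big)\le3\sqrt{mv/n}.
\]

To pass from $U_{j-1}$ to $U_j$, apply Lemma~\ref{lma:key} to the centered self-adjoint operators $u\mapsto u\,\big(\E[h\otimes h]-h(x)\otimes h(x)\big)$ on $S_2$. Both terms of the difference lie between $0$ and $R\,\Id$, so we may take $L=R$. We may also take $\sigma^2=R$, because a variance is at most the second moment and, by Lemma~\ref{lma:bias} with $\gamma=0$,
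\[
\E\|u(h\otimes h)\|^2=\E\big[\|h\|^2\|uh\|^2\big]\le R\|u\|^2.
\]
With $k=q+1$ we have $R\varepsilon^2\le1/25$, so for $1\le j\le q$,
\[
\|U_j\|_{L_{2m}}\le\big(\tfrac25+\tfrac1{25}\big)\|U_{j-1}\|_{L_{2m}}\le\tfrac12\|U_{j-1}\|_{L_{2m}}.
\]
Substituting in \eqref{eq:series} gives $\|\hat U\|_{L_{2m}}\le(2+1)\|U_0\|_{L_{2m}}\le9\sqrt{mv/n}$.
\end{proof}

\subsection{The CME Learning Rate}

Take $\lambda=\lambda_n$, and let $m$ be the smallest odd integer with $m\ge\tau$, so that $m\le3\tau$. In both cases of Theorem~\ref{theo:upper}, $\lambda_n\to0$ and
\[
\frac{\log(1/\lambda_n)}{n\lambda_n^\alpha}\to0,\qquad
\frac vn=\frac{c\,\lambda_n^\beta}{n\lambda_n^{\max\{\alpha,\beta+p\}}}=O(\lambda_n^\beta).
\]
The first relation uses $r>1$ in case 1 and $\alpha<\beta+p$ in case 2. It shows that \eqref{eq:threshold} holds for large $n$, and then Theorem~\ref{theo:variance} applies. By Markov's inequality for $\|\hat U\|^{2m}$,
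\[
P^n\big(\|\hat U\|^2>81e\,mv/n\big)\le e^{-m}\le e^{-\tau}.
\]
Outside this event, Lemma~\ref{lma:bias} and the second relation give
\[
\big\|[\hat F_{\lambda_n}]-F_*\big\|_\gamma^2
\le2\lambda_n^{-\gamma}\big(B^2\lambda_n^\beta+\|\hat U\|^2\big)
\le2\lambda_n^{-\gamma}\big(B^2\lambda_n^\beta+243e\,\tau v/n\big)
\le\tau K'\lambda_n^{\beta-\gamma},
\]
with $K'$ independent of $n$ and $\tau$. Inserting $\lambda_n$ yields the two rates. For the bound in expectation, integrate the first inequality, which holds almost surely, and use Theorem~\ref{theo:variance} with $m=1$.\qed

\section{Proof of Theorem~\ref{theo:lower}}\label{sec:lower}

As in \cite{cdv,lmmg}, we use two-point conditional laws indexed by signs on a block of eigenfunctions. We keep the whole hypercube and change measure by Cauchy--Schwarz, which is the $\chi^2$ form of a standard argument (see \cite{guntuboyina}). Learning methods are assumed measurable, and the $\gamma$-norm is taken to be $+\infty$ outside its space.

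\paragraph{The distributions.}
Let $N:=\lfloor c_0n^{p/(s+p)}\rfloor$, and for $\omega\in\{-1,1\}^N$ put
\[
g_\omega:=\frac1{4\sqrt n}\sum_{i=1}^N\omega_i[e_{N+i}].
\]
By \eqref{evdplus}, $\|g_\omega\|_s^2\le N\mu_{2N}^{-s}/n\le c_1^{-s}2^{s/p}c_0^{1+s/p}$. Moreover $\|g\|_t^2\le\mu_1^{s-t}\|g\|_s^2$ for $t\le s$. We can therefore fix $c_0>0$, independently of $n$, so that $\|g_\omega\|_\beta\le1$ and, by \eqref{emb}, $\|g_\omega\|_{L_\infty(\pi)}\le1$.

Under $P_\omega$, let $X\sim\pi$ and let $Y=y_\pm$ with conditional probability $(1\pm g_\omega(X))/2$. The CME is $F_\omega=b+g_\omega d$. Let $Q$ be the same law with $g_\omega$ replaced by $0$. The density of $P_\omega$ with respect to $Q$ at $(x,y_\pm)$ is $1\pm g_\omega(x)$, so $\Lambda_\omega:=dP_\omega^n/dQ^n$ satisfies
\begin{equation}\label{eq:chi}
\E_{Q^n}\Lambda_\omega^2=\big(1+\|g_\omega\|_0^2\big)^n=\Big(1+\frac N{16n}\Big)^n\le e^{N/16}.
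\end{equation}

\paragraph{An estimate is close to few targets.}
Put $\rho^2:=\|d\|^2N\mu_N^{-\gamma}/(64n)$. By \eqref{evdplus}, there is $K>0$ such that $\rho^2\ge Kn^{-(s-\gamma)/(s+p)}$ for large $n$. Let $\mathcal A_\omega$ be the event $\|[\hat F_D]-F_\omega\|_\gamma<\rho$. If $\omega$ and $\omega'$ differ in at least $N/4$ places, then
\[
\|F_\omega-F_{\omega'}\|_\gamma^2\ge\frac N4\cdot\frac{\|d\|^2\mu_N^{-\gamma}}{4n}=4\rho^2,
\]
so $\mathcal A_\omega$ and $\mathcal A_{\omega'}$ are disjoint. For a fixed sample $D$, the $\omega$ with $D\in\mathcal A_\omega$ thus lie in one Hamming ball of radius $N/4$. This ball contains at most a fraction $e^{-N/8}$ of the cube, by the binomial tail bound $\mathbb P(\mathrm{Bin}(N,\frac12)\le N/2-t)\le e^{-2t^2/N}$ for $t\ge0$ \cite{hoeffding63}.

\paragraph{Change of measure.}
By Cauchy--Schwarz in $(\omega,D)$ and \eqref{eq:chi},
\[
2^{-N}\sum_\omega P_\omega^n(\mathcal A_\omega)
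=2^{-N}\sum_\omega\E_{Q^n}\big[\Lambda_\omega\mathbf 1_{\mathcal A_\omega}\big]
\le\big(e^{N/16}\,e^{-N/8}\big)^{1/2}=e^{-N/32}.
\]
Hence $P_\omega^n(\mathcal A_\omega)\le e^{-N/32}$ for some $\omega$. Taking $P=P_\omega$ and $c=c_0/64$ proves the theorem.\qed

\end{document}
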